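# A Necessary and Sufficient Condition for Distributed and Anytime Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a separable convex program with coupling and local constraints can be solved by a locally Lipschitz dynamical system that is distributed and keeps the feasible set forward invariant. Under two regularity assumptions on the individual agents, and on any connected network without a central node, such a system exists if and only if no convex combination of the coupling inequality functions attains its minimum on the feasible set. Necessity holds for algorithms with any amount of memory. For sufficiency, we construct dynamics that converge to the exact optimizer even when agents saturate.

## I. Introduction

When the decision variables of a network optimization problem are applied to a physical system, they must be feasible while the computation is still running. Mestres and Cortés [1] formulated the resulting design problem: find locally Lipschitz dynamics that are distributed, are anytime (the feasible set is forward invariant), and converge to the optimizer from every feasible point. Their solution assigns each agent a share of each constraint and assumes that the agent can always move to honor it. This can fail when the agent reaches a capacity limit or a critical point of its constraint functions. We ask whether this difficulty belongs to that method or to the design problem itself.

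*Literature Review.* Anytime methods are well developed for a single balance equation [2], including with generator limits [3]. For general separable constraints, [1] cascades saddle-point dynamics with the safe gradient flow [4], using the constraint mismatch variables of [5], and reaches a neighborhood of the optimizer. Later works obtain exact convergence, rates, or tracking guarantees for affine constraints [6]–[9]. Their convergence results assume full row rank, or local feasibility for every allocation, at *every* agent. Barrier methods accommodate local constraints [10], [11], but they start from a strictly feasible point or allocation and converge to an approximate solution.

The closest necessary condition we know of is the reachability condition of [10]. It concerns affine equalities and one family of updates. We are not aware of a solvability criterion that covers arbitrary dynamics.

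*Statement of Contributions.* Call a feasible point *minimal* if no other feasible point has strictly smaller values of all the coupling inequality functions. Under the assumptions of Section III, we prove the following.

First, no distributed anytime algorithm solves the problem from a minimal point. Hence the design problem has no solution when the feasible set is bounded and there is a coupling inequality. For the ball and the simplex, this holds even if every agent knows the whole feasible set.

Second, minimal points are the only obstruction. In their absence, our algorithm converges exactly from every feasible point. In particular, it is enough that *one* agent has the property that [1] asks of all of them.

Third, when agents saturate only at their local limits, the algorithm converges from every non-minimal point. No distributed anytime algorithm has a larger domain of attraction.

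The cascade structure and the mismatch variables come from [1], [5], and our impossibility proofs use indistinguishability in the tradition of [12]. The new ingredients are a rule that preserves feasibility when agents move at unequal speeds and a mechanism that frees saturated agents with finite total effort.

## II. Preliminaries

We write $a^+=\max\{a,0\}$, and apply inequalities, minima and positive parts to vectors componentwise. Let $m=p+q\ge1$, and split $r\in\mathbb R^m$ as $(r^g,r^h)\in\mathbb R^p\times\mathbb R^q$. Define
$$K=\mathbb R^p_{\ge0}\times\{0\},\qquad K^*=\mathbb R^p_{\ge0}\times\mathbb R^q,\qquad [r]_+=((r^g)^+,r^h).$$
We write $r\preceq r'$ if $r'-r\in K$, so that $r\preceq[r]_+$. For a graph with neighbor sets $\mathcal N_i$, let $(Ly)_i=\sum_{j\in\mathcal N_i}(y_i-y_j)$. The distance to the empty set is $+\infty$, and $C$ denotes a constant that may change from line to line.

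*Invariant Sets.* The solutions of a locally Lipschitz vector field remain in a closed convex set if and only if the field lies in the tangent cone at every point of the set [13].

*Slater Points.* Let $X$ be closed and convex with nonempty interior, and let $G=(g,h)$ with $g$ convex and $h$ affine. A Slater point is an $x\in\operatorname{int}X$ with $g(x)<0$ and $h(x)=0$. If one exists, then any minimizer $x$ of a finite convex function $f$ over $\{x\in X:G(x)\preceq0\}$ minimizes $f+\lambda^TG$ over $X$, for some $\lambda\in K^*$ with $\lambda^TG(x)=0$ [14, Section 28]. If none exists, separating the origin from the convex set $G(\operatorname{int}X)+(\mathbb R^p_{>0}\times\{0\})$ gives
$$\lambda^TG\ge0\ \text{ on } X\quad\text{for some }\lambda\in K^*\setminus\{0\}.\tag{1}$$

## III. Problem Statement

Agents $1,\dots,N$, with $N\ge2$, communicate over a connected undirected graph and seek to solve
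$$\min_{x\in X}\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad G(x):=\sum_{i=1}^NG_i(x_i)\preceq0.\tag{2}$$
Here $X=\prod_iX_i$, each $X_i\subseteq\mathbb R^n$ is closed and convex with nonempty interior, and each $f_i$ is $C^1$ and strongly convex. In $G_i=(g_i,h_i)$, the map $g_i:\mathbb R^n\to\mathbb R^p$ is convex with locally Lipschitz derivative and $h_i:\mathbb R^n\to\mathbb R^q$ is affine. We write $G=(g,h)$, $\mathcal F$ for the feasible set, and $x^*$ for the optimizer. The formulation in [1] has $X_i=\mathbb R^n$.

**Assumption 1** *(Strict feasibility):* Problem (2) has a Slater point.

A set $S$ of agents is *saturated* at $x$ if there is a *price* $\lambda\in K^*\setminus\{0\}$ such that $x_i$ minimizes $\lambda^TG_i$ over $X_i$ for all $i\in S$. Let $X_S=\prod_{i\in S}X_i$ and $G_S=\sum_{i\in S}G_i$, and let $Z_S\subseteq X_S$ be the set where $S$ is saturated. Normalizing prices shows that $Z_S$ is closed. Subsets of a saturated set are saturated. When $X_i=\mathbb R^n$, agent $i$ is unsaturated exactly when its quadratic program in [1] is feasible for all values of the mismatch variables.

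**Assumption 2** *(Thin saturation):* Each $\bar x\in Z_i\cap\operatorname{int}X_i$ has a neighborhood $U$ such that $DG_i$ has constant rank on $Z_i\cap U$. Moreover, some $\varphi\in C^1(U)$ vanishes on $Z_i\cap U$ and has $\nabla\varphi(\bar x)$ not orthogonal to $\ker DG_i(\bar x)$.

**Assumption 3** *(Unique prices):* At each point of $Z_i$, the price of agent $i$ is unique up to positive scaling.

Assumption 2 implies that $X_i\setminus Z_i$ is dense in $X_i$. It follows that each $h_i$ is onto, since otherwise $Z_i=X_i$.

**Remark III.1** *(Scope of the assumptions):*

(a) If $p=1$ and $q=0$, then $Z_i=\arg\min_{X_i}g_i$. Both assumptions hold whenever this convex set has empty interior, since it then lies in a hyperplane.

(b) If $DG_i$ has full row rank on $X_i$, then $Z_i\subseteq\partial X_i$ and Assumption 2 is vacuous. Assumption 3 also holds if $m=1$ or $\partial X_i$ is $C^1$.

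(c) Both hold if $X_i=\mathbb R^n$, $n\ge m$, $h_i$ is onto, $\operatorname{rank}DG_i\ge m-1$, and the components of $g_i$ are $C^2$ with positive definite Hessians. Indeed, the implicit function theorem applied to $DG_i^T\lambda=0$ places $Z_i$ locally in a manifold with tangent space $(\nabla^2\lambda^TG_i)^{-1}\operatorname{range}DG_i^T$, which is complementary to $\ker DG_i$.

Assumption 2 excludes agents that have no influence on some constraint. •

A point $x\in\mathcal F$ is *minimal* if no $x'\in\mathcal F$ has $g(x')<g(x)$. When $p=0$, no point is minimal.

**Lemma III.2** *(Minimal points):* Under Assumptions 1 and 2, the following are equivalent for $x\in\mathcal F$:

(i) $x$ is minimal;

(ii) the set of all agents is saturated at $x$;

(iii) $x$ minimizes a convex combination of the components of $g$ over $\mathcal F$.

Under Assumption 3, they are also equivalent to every edge being saturated at $x$.

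*Proof.* If (i) holds, then $G-G(x)$ has no Slater point, and (1) gives (ii).

Assume (ii) with price $\lambda$. If $\lambda^g=0$, the affine function $\lambda^TG$ vanishes both at $x$ and at the Slater point. It then attains its minimum over $X$ in the interior and is constant, contradicting Assumption 2. So $\lambda^g\ne0$, and (iii) follows because $\lambda^TG=(\lambda^g)^Tg$ on $\mathcal F$. Clearly (iii) implies (i).

Finally, (ii) implies that every edge is saturated. Conversely, if every edge is saturated, uniqueness of prices and connectivity give a price common to all agents. ∎

We now specify the class of algorithms. Each agent's cost and the constant term of its $G_i$ (its *offset*, such as a local demand) are private. A *variant* of (2) is obtained by changing costs and offsets while preserving Assumption 1.

A *distributed algorithm* consists of a product $W=\prod_iW_i$ of closed subsets of Euclidean spaces and, for each variant, a locally Lipschitz system on $X\times W$,
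$$\dot x_i=\Phi_i(x,\zeta),\qquad\dot\zeta_i=\Psi_i(x,\zeta).$$
The pair $(\Phi_i,\Psi_i)$ may depend on the states, costs and offsets of $i$ and its neighbors, but not on those of other agents. It may depend arbitrarily on all remaining data.

The algorithm is *anytime* if $\mathcal F\times W$ is forward invariant in every variant. As in [1], feasibility thus does not rely on the auxiliary states being mutually consistent. The algorithm *solves (2) from* $x_0\in\mathcal F$ if, for all costs, some trajectory with $x(0)=x_0$ is bounded and satisfies $x(t)\to x^*$. Our goal is to decide when such an algorithm exists.

## IV. Obstructions to Distributed Anytime Algorithms

**Theorem IV.1** *(Minimal points are traps):* Let Assumptions 1 and 2 hold, and suppose no agent is adjacent to all others. Then no distributed anytime algorithm solves (2) from a minimal point.

*Proof.* Let $x_0$ be minimal, with common price $\lambda$. The closed convex set $M=\prod_iM_i$, where $M_i=\arg\min_{X_i}\lambda^TG_i$, contains $x_0$. We show that no trajectory from $x_0$ leaves $M$.

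Fix $x\in M$, $\zeta\in W$, an agent $j$, and an agent $k\notin\mathcal N_j\cup\{j\}$. For $\xi\in X_j$, let $\psi(\xi)$ be the value of $\Phi_j(x,\zeta)$ when $x_j$ is replaced by $\xi$.

Replace $x_j$ by $\xi$, move $x_k$ to an unsaturated point, and shift the offset of $k$ so that $G$ vanishes at the resulting point. By (1), the new problem is a variant. The point is feasible for it, and agent $j$ still has velocity $\psi(\xi)$. Therefore $\psi$ is tangent to $X_j$.

If $\xi\notin Z_j$, the same construction gives a variant without moving $x_k$. In it, $\lambda^TG$ is zero at the constructed point and nonpositive on the feasible set, so its time derivative there is nonpositive. Each agent $i\ne j$ contributes a nonnegative amount to this derivative, since $x_i\in M_i$ and the agent remains in $X_i$. Hence
$$\lambda^TDG_j(\xi)\psi(\xi)\le0.\tag{3}$$
By density, (3) holds on all of $X_j$. The flow of $\psi$ thus preserves $X_j$ and does not increase $\lambda^TG_j$, so it preserves $M_j$. We conclude that $\Phi(x,\zeta)$ is tangent to $M$ for all $(x,\zeta)\in M\times W$.

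Along a trajectory from $x_0$, let $\bar x$ be the projection of $x$ onto $M$. On compact time intervals,
$$\tfrac12\tfrac d{dt}\|x-\bar x\|^2\le(x-\bar x)^T\big(\Phi(x,\zeta)-\Phi(\bar x,\zeta)\big)\le C\|x-\bar x\|^2.$$
By Grönwall's inequality, $x(t)\in M$ for all $t$.

Finally, perturb the first block of the Slater point so that it lies outside $Z_1$, and restore the equalities using agent 2. For a small perturbation this gives $x'\in\mathcal F\setminus M$, which is the optimizer for the costs $\|x_i-x_i'\|^2$. ∎

The next result shows that the obstruction can persist when the offsets are public.

**Proposition IV.2** *(Ball and simplex):* Let $\mathcal F=\{\sum_i\|x_i\|^2\le1\}$ with $X_i=\mathbb R^n$, or $\mathcal F=\{x\in X:\sum_ix_i\le1\}$ with $X_i=\mathbb R_{\ge0}$. Suppose each agent is at graph distance at least three from some other agent. Even if variants may change only the costs, no distributed anytime algorithm solves (2) from $0$.

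*Proof.* Suppose one does. Fix costs $f$, a state $\zeta\in W$, an agent $j$, and a small $\xi\in X_j$. Choose $x'\in X$ with $g(x')=0$ and $x'_j=\xi$, whose only other nonzero block belongs to an agent at distance at least three from $j$.

For the costs $\|x_i-x_i'\|^2$, some bounded trajectory has $x(t)\to x'$. Its $\omega$-limit set is invariant, so $\Phi(x',\zeta')=0$ for some $\zeta'$. At $(x',\zeta')$, replace the costs and auxiliary states of $j$ and its neighbors by those in $f$ and $\zeta$.

Agents at distance at least three from $j$ still have zero velocity. Those at distance one or two are at the minimizers of their $g_i$, so they contribute nonnegatively to $\dot g$. Let $\psi(\xi)$ be the velocity of $j$, which depends only on $\xi$, $f$ and $\zeta$. The anytime property shows that $\psi$ is tangent to $X_j$ and that $\nabla g_j(\xi)^T\psi(\xi)\le0$.

The flow of $\psi$ therefore cannot leave $0$, the unique minimizer of $g_j$, and so $\psi(0)=0$. Thus $\Phi(0,\zeta)=0$ for all costs and all $\zeta$. Every trajectory from $0$ then has $x\equiv0$, a contradiction. ∎

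These results do not apply to schemes such as [11], whose feasibility relies on a jointly valid initial allocation.

## V. Design of Algorithmic Solution

Our algorithm has three parts. A virtual solver computes $x^*$ without regard to transient feasibility. A tracking law follows it at a speed limited by the agent closest to saturation. A restart law prevents this speed from collapsing.

### A. Actuation maps

We first construct velocities with which an unsaturated set of agents can release a prescribed combination of resources.

**Lemma V.1** *(Actuation maps):* For each nonempty set $S$ of agents, there are locally Lipschitz maps $c_S,\gamma_S:X_S\to[0,1]$ and $R_S:X_S\times\mathbb R^m\to\mathbb R^{n|S|}$ such that $c_S=\gamma_S=0$ on $Z_S$, $c_S>0$ elsewhere, and
$$DG_S(x)R_S(x,r)\preceq-c_S(x)\,r,\tag{4}$$
$$R_S(x,r)\in\|r\|_1(X_S-x),\qquad\|R_S(x,r)\|\le\gamma_S(x)\|r\|_1.\tag{5}$$

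*Proof.* Let $\bar x\in X_S\setminus Z_S$. The convex cone generated by $K$ and $DG_S(\bar x)(X_S-\bar x)$ is $\mathbb R^m$, since a nonzero element of its dual would be a price. Choose finitely many $b_l\in X_S$ such that the vectors $DG_S(\bar x)(b_l-\bar x)$ and the coordinate vectors $e_1,\dots,e_p$ positively span $\mathbb R^m$.

Let $A(x)$ have columns $DG_S(x)(b_l-x)$ and $e_1,\dots,e_p$. Then $A(\bar x)$ is onto and has a null vector $\bar\theta$ with positive entries. For small $\eta>0$, $x$ near $\bar x$, and $k=1,\dots,m$, the vectors
$$\theta^{\pm k}(x)=\bar\theta+A(x)^\dagger\big(\mp\eta e_k-A(x)\bar\theta\big)$$
are positive and Lipschitz, and $A\theta^{\pm k}=\mp\eta e_k$. Summing over the columns of the first type, $u^{\pm k}(x)=\sum_l\theta_l^{\pm k}(x)(b_l-x)$ satisfies $DG_Su^{\pm k}\preceq\mp\eta e_k$.

Take nonnegative Lipschitz functions $\phi_1,\phi_2,\dots$, each compactly supported in one such neighborhood away from $Z_S$, whose positivity sets cover $X_S\setminus Z_S$. Put
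$$c_S=\sum_\alpha\phi_\alpha\eta_\alpha,\qquad U^{\pm k}=\sum_\alpha\phi_\alpha u_\alpha^{\pm k}.$$
Scale $\phi_\alpha$ so that the norms and Lipschitz constants of the $\alpha$th terms, and the weights $\phi_\alpha\sum_l\theta^{\pm k}_{\alpha,l}$, are at most $2^{-\alpha}$. The sums are then Lipschitz, $x+U^{\pm k}(x)\in X_S$, and $DG_SU^{\pm k}\preceq\mp c_Se_k$. Now take $\gamma_S=\max_{k,\pm}\|U^{\pm k}\|$ and $R_S=\sum_k\big(r_k^+U^{+k}+(-r_k)^+U^{-k}\big)$. ∎

We need these maps only for single agents ($c_i,R_i$) and edges ($c_{ij},R_{ij}$). They do not depend on costs or offsets. For $p=1$ and $q=0$ they are explicit: with $u=\operatorname{proj}_{X_S}(x-\nabla G_S)-x$ and $U=u/(1+\|u\|)$, take $c_S=\|U\|^2$, $\gamma_S=\|U\|$ and $R_S=r^+U$.

### B. Virtual solver

Agent $i$ holds $s_i,y_i\in\mathbb R^m$, computes
$$\lambda_i=[s_i]_+,\qquad v_i=\arg\min_{\xi\in X_i}\big(f_i(\xi)+\lambda_i^TG_i(\xi)\big),\qquad r_i=G_i(v_i)+(Ly)_i,$$
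and runs
$$\dot s_i=\lambda_i-s_i+r_i-(L\lambda)_i,\qquad\dot y_i=-(L\lambda)_i.\tag{6}$$
This is a standard type of saddle-point flow with projected output, cf. [15]. We include a proof of the properties we use.

**Lemma V.2** *(Convergence of the solver):* Under Assumption 1, system (6) is locally Lipschitz, its trajectories are bounded, $v\to x^*$, and $[r_i]_+\to0$ for all $i$.

*Proof.* Let $\mu>0$ be a common modulus of strong convexity. Strong monotonicity gives $\mu\|v_i-v_i'\|\le\|DG_i(v_i')^T(\lambda_i-\lambda_i')\|$. So $v_i$ is locally bounded, and hence locally Lipschitz.

Let $\lambda^*$ stack $N$ copies of a multiplier of (2), and choose $y^*$ with $G_i(x_i^*)+(Ly^*)_i=G(x^*)/N$. Define
$$E=\tfrac12\|\lambda\|^2-s^T\lambda^*+\tfrac12\|\lambda^*\|^2+\tfrac12\|y-y^*\|^2.$$
This function is $C^1$, with $\nabla_sE=\lambda-\lambda^*$. Since $(s-\lambda)^T\lambda^*\le0$, we have $E\ge\frac12\|\lambda-\lambda^*\|^2+\frac12\|y-y^*\|^2$. Using $(s-\lambda)^T\lambda=0$,
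$$\dot E=(s-\lambda)^T\lambda^*-\lambda^TL\lambda+\sum_i(\lambda_i-\lambda_i^*)^T\Big(G_i(v_i)-G_i(x_i^*)+\tfrac1NG(x^*)\Big).$$
Optimality of $v_i$ and $x_i^*$ gives $(\lambda_i-\lambda_i^*)^T(G_i(v_i)-G_i(x_i^*))\le-\mu\|v_i-x_i^*\|^2$. Together with complementary slackness, this yields $\dot E\le-\mu\|v-x^*\|^2-\lambda^TL\lambda$.

Thus $\lambda$, $y$ and $v$ are bounded, and by (6) so is $s$. By the invariance principle, $v=x^*$ and $L\lambda=0$ on the $\omega$-limit set. Along a trajectory in that set, $r_i$ is constant, $\dot s_i^g\ge r_i^g$, and $\dot s_i^h=r_i^h$. Boundedness forces $[r_i]_+=0$. ∎

### C. Tracking and restart

Agent $i$ also holds $z_i\in\mathbb R^q$ and three *gains* $w_i,\sigma_i,\varepsilon_i\ge0$. Define
$$\omega_i=\min\{w_i,c_i(x_i)\},\quad\delta_i=\omega_i^3,\quad\Gamma_i=\sum_{j\in\mathcal N_i}(\omega_i-\omega_j)^+,\quad\hat g_i=g_i(x_i)+(Ly^g)_i.$$
The agent tries to move with velocity $\delta_i(v_i-x_i)$. Its *allowance* $a_i\in\mathbb R^m$ bounds the resulting rate of change of $G_i$:
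$$a_i^g=\min\{-\delta_i\hat g_i,\ \omega_i^2\mathbf 1\}-3N\omega_i\Gamma_i\mathbf 1,\qquad a_i^h=\sum_{j\in\mathcal N_i}\min\{\delta_i,\delta_j\}(z_i-z_j).\tag{7}$$
The term in $\Gamma_i$ charges each difference in speed to the faster agent, so a saturated agent is never asked to release anything. Any excess over the allowance is removed by the velocity $R_i(x_i,\beta_i)$, where
$$\beta_i=\frac1{c_i(x_i)}\Big[\delta_i\big(G_i(v_i)-G_i(x_i)\big)-a_i\Big]_+,\tag{8}$$
and $\beta_i=0$ if $c_i(x_i)=0$.

For the restart law, fix points $o_i\in\operatorname{int}X_i$ and rationally independent numbers $\vartheta_1,\dots,\vartheta_n$. Let $\nu(\sigma)=n^{-1/2}(\cos(\vartheta_k\log\sigma))_{k=1}^n$ and
$$J_i=DG_i(x_i),\quad\ell_i=\min\{1,\operatorname{dist}(x_i,\partial X_i)\},\quad d_i=\min\{\ell_i,\operatorname{dist}(x_i,Z_i)\}.$$
For $j\in\mathcal N_i$, set
$$\kappa_{ij}=\sigma_i\sigma_jc_{ij},\qquad\chi_{ij}=(\kappa_{ij}^2-d_i)^+,\qquad\rho_{ij}=c_{ij}\chi_{ij},\qquad\rho_i=\sum_{j\in\mathcal N_i}\rho_{ij}.$$
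When $\kappa_{ij}>0$, let $\Pi_{ij}=\kappa_{ij}^2(\kappa_{ij}^2I+J_i^TJ_i)^{-1}$ and
$$P_{ij}=\ell_i\Pi_{ij}\nu(\sigma_i)+\frac{\kappa_{ij}(o_i-x_i)}{(1+\|J_i\|)(1+\|o_i-x_i\|)}.$$
The first term is a dither, approximately projected onto $\ker J_i$. The second points into $X_i$. The pair $(x_i,x_j)$ receives the velocity
$$T^{ij}=(\rho_{ij}P_{ij},0)+R_{ij}\big((x_i,x_j),\chi_{ij}J_iP_{ij}\big),$$
with $T^{ij}=0$ if $\kappa_{ij}=0$. Since $\|\Pi_{ij}\|\le1$ and $\|J_i\Pi_{ij}\|\le\kappa_{ij}/2$,
$$\|P_{ij}\|\le1+\kappa_{ij},\qquad\|\chi_{ij}J_iP_{ij}\|_1\le2\sqrt m\,\sigma_i\sigma_j\rho_{ij}.\tag{9}$$

Write $T^{ij}_i$ for the block of $T^{ij}$ that belongs to agent $i$, and let $B_i=\delta_i+\|\beta_i\|_1+\sum_{j\in\mathcal N_i}\rho_{ji}$. The algorithm is the cascade of (6) with
$$\begin{aligned}
\dot x_i&=\delta_i(v_i-x_i)+R_i(x_i,\beta_i)+\sum_{j\in\mathcal N_i}\big(T^{ij}_i+T^{ji}_i\big),\\
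\dot z_i&=h_i(v_i)-h_i(x_i)-(Lz)_i,\\
\dot w_i&=\varepsilon_iB_i-\|\beta_i\|_1-\Gamma_i,\\
\dot\sigma_i&=\varepsilon_iB_i-\rho_i,\\
\dot\varepsilon_i&=-\varepsilon_iB_i.
\end{aligned}\tag{10}$$
Corrections are charged to $w_i$ and restarts to $\sigma_i$. Both gains are replenished from the finite reserve $\varepsilon_i$.

**Remark V.3** *(Distributed character and memory):* Each agent stores $n+2m+q+3$ scalars. It uses only its own data, the states and constraint data of its neighbors, and $N$. Any common upper bound on $N$ can be used in (7). •

**Proposition V.4** *(Well-posedness):* System (6), (10) is locally Lipschitz on the set where $x\in X$ and the gains are nonnegative, and its solutions remain in this set. Gains that start positive are positive at all finite times.

*Proof.* Work on a bounded convex subset. Only $\beta_i$ and $\chi_{ij}P_{ij}$ need attention.

The numerator in (8) is $O(\omega_i^2)$ and has local Lipschitz modulus $O(\omega_i)$. Since $\omega_i\le c_i$, we get $\beta_i=O(\omega_i)$, with bounded modulus where $c_i>0$. Where $\kappa_{ij}>0$, the map $P_{ij}$ is bounded with modulus $O(1/\kappa_{ij})$, while $\chi_{ij}$ is Lipschitz and at most $\kappa_{ij}^2$. So $\chi_{ij}P_{ij}$ also has bounded modulus. Both functions extend continuously by zero, and are therefore Lipschitz.

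By (5) and (9), we can write
$$\dot x_i=\alpha_i(\xi_i-x_i)+\alpha_i'(o_i-x_i),\qquad\xi_i\in X_i,\quad0\le\alpha_i,\alpha_i'\le C(B_i+\rho_i),\tag{11}$$
with $\alpha_i'>0$ whenever $\rho_i>0$. Hence $\dot x_i$ is tangent to $X_i$. Finally, $\dot w_i\ge-Cw_i$, $\dot\sigma_i\ge-C\sigma_i$ and $\dot\varepsilon_i\ge-C\varepsilon_i$. ∎

## VI. Invariance and Convergence Analysis

We begin with feasibility, which needs neither Assumption 2 nor Assumption 3.

**Lemma VI.1** *(Anytime property):* Let $\underline\omega=\min_i\omega_i$. Along (6), (10),
$$\tfrac d{dt}g(x)\le-\underline\omega^3g(x),\qquad\tfrac d{dt}h(x)=0.$$
In particular, if $x(0)\in\mathcal F$, then $x(t)\in\mathcal F$ for any initial auxiliary state.

*Proof.* By convexity, (4) and (8), we have $J_i\big(\delta_i(v_i-x_i)+R_i(x_i,\beta_i)\big)\preceq a_i$. By (4), $J_iT^{ij}_i+J_jT_j^{ij}\preceq0$. Thus $\frac d{dt}G(x)\preceq\sum_ia_i$, and $\sum_ia_i^h=0$ by antisymmetry.

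If $\omega_i>0$, the scalar function $\tau\mapsto\min\{-\omega_i^3\tau,\omega_i^2\}+\underline\omega^3\tau$ is maximal at $\tau=-1/\omega_i$. It is therefore bounded above by
$$\frac{\omega_i^3-\underline\omega^3}{\omega_i}\le\frac32(\omega_i^2-\underline\omega^2)\le3\sum_k\omega_k\Gamma_k.$$
The last step sums $\omega_k^2-\omega_l^2\le2\omega_k(\omega_k-\omega_l)^+$ along a simple path from $i$ to an agent attaining $\underline\omega$. If $\omega_i=0$, the function is zero and the final bound still holds.

Apply this bound to each component of $\hat g_i$ and sum over $i$. Since $\sum_i\hat g_i=g(x)$, definition (7) gives $\sum_ia_i^g\le-\underline\omega^3g(x)$. ∎

**Lemma VI.2** *(Finite total correction):* Let Assumption 1 hold and $x(0)\in\mathcal F$. The trajectory exists for all $t\ge0$ and is bounded. The functions $\|\beta_i\|_1$, $\rho_i$, $|\delta_i-\delta_j|$ and $\pi_i:=\dot x_i-\delta_i(v_i-x_i)$ are absolutely integrable on $[0,\infty)$.

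*Proof.* The nonnegative quantities $w_i+\varepsilon_i$ and $\sigma_i+\varepsilon_i$ are nonincreasing. So the gains are bounded, and on the interval of existence,
$$\int(\|\beta_i\|_1+\Gamma_i)\le w_i(0)+\varepsilon_i(0),\qquad\int\rho_i\le\sigma_i(0)+\varepsilon_i(0).\tag{12}$$
For neighbors, $|\delta_i-\delta_j|\le3(\Gamma_i+\Gamma_j)$, and connectivity covers all other pairs. By (5) and (9), $\|\pi_i\|\le\|\beta_i\|_1+C\sum_j(\rho_{ij}+\rho_{ji})$, which is integrable.

Since $v_i$ is bounded, $\dot x_i=\delta_i(v_i-x_i)+\pi_i$ shows that $x_i$ is bounded. The disagreement component of $z$ obeys a stable linear system with bounded input. Its mean is bounded because $\sum_i\dot z_i=h(v)=\sum_i\dot s_i^h$. The whole state is thus bounded, and the solution is global. ∎

The next result shows that the algorithm can fail only if every edge saturates.

**Theorem VI.3** *(Convergence or total saturation):* Let Assumptions 1 and 2 hold, let $x(0)\in\mathcal F$, and let all initial gains be positive. Then $x(t)$ has a limit $x^\infty$. If $x^\infty\ne x^*$, then every edge is saturated at $x^\infty$, and $x_i^\infty\in\operatorname{int}X_i$ for each agent $i$ on an edge that is unsaturated at $x(0)$.

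*Proof.* By Lemma VI.2, the integrals $\int_0^\infty\delta_i$ are either all infinite or all finite. If they are infinite, variation of constants gives, for every $T$,
$$\limsup_{t\to\infty}\|x_i-x_i^*\|\le\sup_{t\ge T}\|v_i-x_i^*\|+\int_T^\infty\|\pi_i\|.$$
Hence $x\to x^*$.

Suppose from now on that they are finite. Then $\dot x_i$ and $B_i$ are integrable. So $x\to x^\infty\in\mathcal F$, $\sigma_i\to\sigma_i^\infty\ge0$, and $\varepsilon_i$ decreases to some $\varepsilon_i^\infty>0$.

*Step 1: if at some time $x_i\in\operatorname{int}X_i$ or $\rho_i>0$, then $x_i^\infty\in\operatorname{int}X_i$.* We may assume $X_i\neq\mathbb R^n$. The function $D=\operatorname{dist}(\cdot,\partial X_i)$ is concave, Lipschitz and nonnegative on $X_i$. By (11), almost everywhere,
$$\tfrac d{dt}D(x_i)\ge-(\alpha_i+\alpha_i')D(x_i)+\alpha_i'D(o_i).$$
The claim follows because $\alpha_i+\alpha_i'$ is integrable.

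If the edge $\{i,j\}$ is initially unsaturated and $x_i(0)\in\partial X_i$, then $\rho_{ij}(0)>0$. This proves the last assertion of the theorem.

*Step 2: $\sigma_i^\infty>0$ for every $i$.* Suppose $\sigma_i\to0$. Then $\rho_i>0$ at arbitrarily late times, and at those times $d_i\le C\sigma_i^2$. With Step 1, this gives $x_i^\infty\in Z_i\cap\operatorname{int}X_i$.

Take $\varphi$ from Assumption 2 at $x_i^\infty$, with its sign chosen so that
$$\nabla\varphi(x_i^\infty)^T(x_i^*-x_i^\infty)\ge0.\tag{13}$$
Choose $\bar\nu\in\ker DG_i(x_i^\infty)$ with $\|\bar\nu\|=n^{-1/2}$ and $\nabla\varphi(x_i^\infty)^T\bar\nu>0$. Below, $o(1)$ refers to $t\to\infty$.

At a late time with $\rho_{ij}>0$, some $x'\in Z_i$ satisfies $\|x_i-x'\|\le\kappa_{ij}^2$. Let $\nu'$ be the projection of $\bar\nu$ onto $\ker DG_i(x')$. Constant rank gives $\nu'=\bar\nu+o(1)$, and the Lipschitz continuity of $DG_i$ gives $\|J_i\nu'\|\le C\kappa_{ij}^2$. Consequently,
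$$\|\nu'-\Pi_{ij}\nu'\|=\|(\kappa_{ij}^2I+J_i^TJ_i)^{-1}J_i^TJ_i\nu'\|\le\frac{\|J_i\nu'\|}{2\kappa_{ij}}=o(1).$$
At such times, therefore,
$$\|P_{ij}-\ell_i\bar\nu\|\le\|\nu(\sigma_i)-\bar\nu\|+o(1),\tag{14}$$
and $\ell_i$ has a positive limit.

By Kronecker's theorem, $\nu(\sigma)$ comes arbitrarily close to $\bar\nu$ as $\sigma\to0$. It is also Lipschitz in $\log\sigma$. Hence, for any fixed tolerance, there are $\theta\in(0,1)$ and arbitrarily small $\bar\sigma>0$ such that $\nu$ is within that tolerance of $\bar\nu$ on $[\theta\bar\sigma,\bar\sigma]$.

Let $t_2$ be the first time at which $\sigma_i=\theta\bar\sigma$, and $t_1$ the last earlier time at which $\sigma_i=\bar\sigma$. Since $\sigma_i$ is positive at finite times, $t_1\to\infty$ as $\bar\sigma\to0$. Fix the tolerance small enough. By (14), there is $\eta>0$ such that, for all sufficiently small such $\bar\sigma$, we have $\nabla\varphi(x_i)^TP_{ij}\ge2\eta$ on $[t_1,t_2]$ whenever $\rho_{ij}>0$.

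We now bound the other contributions to $\frac d{dt}\varphi(x_i)$:

- The term $\delta_i(v_i-x_i)$ contributes at least $-o(1)\delta_i$, by (13).
- The term $R_i$ has norm $o(1)\|\beta_i\|_1$, since $\gamma_i(x_i)\to0$.
- The terms $R_{ij}$ in $T^{ij}$ and $T^{ji}$ have norm $o(1)(\rho_{ij}+\rho_{ji})$, by (9) and $\sigma_i\to0$.

Thus $\frac d{dt}\varphi(x_i)\ge2\eta\rho_i-o(1)(B_i+\rho_i)$ on $[t_1,t_2]$. The equation for $\sigma_i$ gives
$$\int_{t_1}^{t_2}\rho_i\ge(1-\theta)\bar\sigma+\varepsilon_i^\infty\int_{t_1}^{t_2}B_i.$$
For small $\bar\sigma$, it follows that
$$\varphi(x_i(t_2))-\varphi(x_i(t_1))\ge\eta(1-\theta)\bar\sigma.\tag{15}$$

On the other hand, $\dot\sigma_i<0$, and hence $\rho_i>0$, at times in $[t_1,t_2]$ arbitrarily close to either endpoint. So $\operatorname{dist}(x_i,Z_i)\le C\bar\sigma^2$ at both endpoints. Since $\varphi$ vanishes on $Z_i$, the left side of (15) is at most $C\bar\sigma^2$. This is a contradiction for small $\bar\sigma$.

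*Step 3: at $x^\infty$, either every edge is saturated or no agent is.* Each $\rho_{ij}$ converges and is integrable, so its limit is zero. If $\{i,j\}$ is unsaturated at $x^\infty$, then $c_{ij}$ and, by Step 2, $\kappa_{ij}$ have positive limits. This forces $d_i$ and $d_j$ to have positive limits, so both agents are unsaturated. Every edge incident to them is then unsaturated, and the claim follows from connectivity.

*Step 4: some agent is saturated at $x^\infty$.* Suppose not. Then there is $\omega_*>0$ such that $c_i\ge\omega_*$ and $\omega_*\|\hat g_i\|\le1$ for all $i$ and all late times. Also $\dot z\to0$, because the inputs $h_i(v_i)-h_i(x_i)$ converge to vectors with zero sum.

Consider a late time at which $w_i=\min_jw_j\le\omega_*$. Then $\omega_i=w_i\le\omega_j$ for all $j$. Hence $\Gamma_i=0$ and $a_i=\delta_i(-\hat g_i,(Lz)_i)$. By (8) and Lemma V.2,
$$\beta_i=\frac{\delta_i}{c_i}\big((r_i^g)^+,\dot z_i\big)=o(1)\,\delta_i.$$
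Thus $\dot w_i\ge(\varepsilon_i^\infty-o(1))\delta_i\ge0$. After some time, $\min_jw_j$ therefore cannot decrease while it is below $\omega_*$. So every $\delta_i$ is bounded away from zero at late times, which contradicts its integrability.

Steps 3 and 4 show that every edge is saturated at $x^\infty$. ∎

**Corollary VI.4** *(Exact convergence):* Under the hypotheses of Theorem VI.3, $x(t)\to x^*$ in each of the following cases.

(a) At every feasible point some edge is unsaturated. This holds if a single agent never saturates.

(b) Some agent with $Z_i\subseteq\partial X_i$ lies on an edge that is unsaturated at $x(0)$.

(c) At every point of the segment $[x(0),x^*]$ some edge is unsaturated, and the initial gains are sufficiently small for the given $s(0)$ and $y(0)$.

*Proof.* Cases (a) and (b) follow directly from Theorem VI.3.

For (c), let the initial gains be at most $\eta\le1$. By (12), $x$ is bounded uniformly in $\eta$, and $\dot x=\delta_1(v-x)+\pi'$ with $\int_0^\infty\|\pi'\|\le C\eta$. Moreover, $\delta_1\le8\eta^3$. By variation of constants, for every $T$, the trajectory stays within
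$$C\eta+C\eta^3T+\sup_{t\ge T}\|v-x^*\|$$
of the segment. Choose $T$ large and then $\eta$ small. The limit of $x$ then lies outside the closed set where all edges are saturated. ∎

We can now state the main result.

**Theorem VI.5** *(Solvability of the design problem):* Let Assumptions 1–3 hold, and suppose no agent is adjacent to all others.

(i) A distributed anytime algorithm that solves (2) from every feasible point exists if and only if no convex combination of the components of $g$ attains its minimum on $\mathcal F$. In particular, one always exists if $p=0$, and none exists if $p\ge1$ and $\mathcal F$ is bounded.

(ii) Suppose $Z_i\subseteq\partial X_i$ for all $i$. Some distributed anytime algorithm solves (2) from $x_0\in\mathcal F$ if and only if $x_0$ is not minimal.

In both parts, whenever an algorithm exists, (6), (10) is one, with any positive initial gains and any $s(0)$, $y(0)$, $z(0)$.

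*Proof.* Necessity follows from Lemma III.2 and Theorem IV.1. By Remark V.3, Proposition V.4, and Lemmas VI.1 and VI.2, system (6), (10) is distributed and anytime, with bounded trajectories. By Lemma III.2, some edge is unsaturated at each non-minimal point. Sufficiency then follows from Corollary VI.4(a) for (i), and from Corollary VI.4(b) for (ii). ∎

**Example VI.6** *(Resource allocation):* On a graph as in Theorem VI.5, consider the budget $\sum_ix_i\le1$ with capacities $x_i\in[0,u_i]$, $u_i>0$. The only minimal point is $0$. Our algorithm reaches the optimizer from every feasible $x(0)\ne0$, however many agents are at their limits at the start or at the optimum. No distributed anytime algorithm solves the problem from $0$. If the lower limit of one agent is removed, the obstruction disappears.

In the 13-agent example of [1], every $DG_i$ has full rank. By Corollary VI.4(a), exact convergence from all feasible points persists if arbitrary closed convex limits are imposed on twelve of the agents, provided a Slater point remains. •

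## VII. Conclusions

We have characterized when a separable convex program with regular agents admits a distributed anytime algorithm. The network as a whole must be able to decrease all coupling inequalities at every feasible point, but no individual agent needs this ability everywhere.

Several questions remain open. We have not proved a convergence rate, and the tracking speed can be small near saturation. When minimal points exist and agents saturate in the interior of their sets, Theorem IV.1 and Corollary VI.4 bound the best domain of attraction without determining it. The characterization also does not cover agents that are absent from some constraints or that have non-unique prices.

## References

[1] P. Mestres and J. Cortés, "Distributed and anytime algorithm for network optimization problems with separable structure," arXiv:2309.03174, 2023.

[2] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, 2006.

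[3] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[4] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] A. Cherukuri and J. Cortés, "Distributed algorithms for convex network optimization under non-sparse equality constraints," *Allerton Conf.*, 2016.

[6] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson, "Achieving violation-free distributed optimization under coupling constraints," arXiv:2404.07609, 2024.

[7] X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas, "A continuous-time violation-free multi-agent optimization algorithm and its applications to safe distributed control," arXiv:2404.07571, 2024.

[8] W. Wu, S. Zhu, C. Chen, and X. Guan, "Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness," arXiv:2508.02164, 2025.

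[9] S. Z. Yong and T. Pati, "Distributed proximal parameterized optimization with applications to safe distributed control," arXiv:2612.15790, 2026.

[10] X. Wu, S. Magnússon, and M. Johansson, "Distributed safe resource allocation using barrier functions," arXiv:2207.06009, 2022.

[11] M. Li, N. De Carli, and D. V. Dimarogonas, "Distributed control barrier functions with feasibility-preserving adaptive allocation," arXiv:2612.13203, 2026.

[12] D. Angluin, "Local and global properties in networks of processors," *ACM Symp. Theory of Computing*, 1980.

[13] H. Brezis, "On a characterization of flow-invariant sets," *Comm. Pure Appl. Math.*, vol. 23, 1970.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[15] X. Zeng, P. Yi, Y. Hong, and L. Xie, "Distributed continuous-time algorithms for nonsmooth extended monotropic optimization problems," *SIAM J. Control Optim.*, vol. 56, 2018.
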